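# A short proof of the epigraph hull theorem for convex inequality systems, with a correction in the conical case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a family of proper convex functions with proper supremum, a theorem of Li, Ng and Pong relates two epigraph hull properties to the Pshenichnyi–Levin–Valadier property and to the basic constraint qualification. It consists of two implications and, under range conditions on subdifferentials, their converses. We replace the four arguments of the original proof by one identity for affine minorants. Three of the implications are obtained exactly as stated. The fourth, the conical converse, fails for the inequality $x\le 0$ on the real line. Under its original hypotheses, we prove that its conclusion holds outside one vertical ray, and holds in full exactly when that ray lies in the cone generated by the epigraphs of the conjugates.

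**Key words:** Convex inequality system, affine minorant, epigraph hull property, basic constraint qualification, optimality condition.

**AMS(MOS) Subject Classifications.** Primary, 90C34; 90C25. Secondary, 52A07; 90C46.

## 1 Introduction

Consider the system

$$g_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$

where $I$ is arbitrary and the $g_i$ are proper convex functions on a locally convex space. Write $G=\sup_{i\in I}g_i$, assumed proper, and let $S$ be the solution set. Some qualifications for (1.1) are local. The Pshenichnyi–Levin–Valadier (PLV) property and the basic constraint qualification (BCQ) express $\partial G(x)$ and $N_S(x)$ through the subdifferentials of the functions active at $x$; see Li, Nahak and Singer [8]. Others are global. The convex and conical epigraph hull properties (EHP) of Li, Ng and Pong [7] express $\operatorname{epi}G^*$ and $\operatorname{epi}\sigma_S$ through the sets $\operatorname{epi}g_i^*$.

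The main theorem of [7] is Theorem 4.1 (we follow the authors' manuscript). It makes the following assertions.

- The convex EHP implies the PLV property, and conversely if $\operatorname{dom}G^*\subseteq\operatorname{im}\partial G$.
- For $S\ne\emptyset$, the conical EHP implies the BCQ, and conversely if $\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S$.

For lower semicontinuous functions, the forward conical implication was found independently by Dinh, Goberna, López and Son [3, Corollary 2]. Kuroiwa, Suzuki and Yamamoto [6] later characterized the BCQ at each feasible point, giving a test that needs neither subdifferentials nor normal cones.

The only proof of all four implications that we know is the one in [7]. It treats them separately: each forward implication uses a chain of Young inequalities, and each converse uses Young's equality and a choice of heights in the epigraphs.

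Here one argument suffices. The convex EHP says that a certain set $M$ contains all affine minorants of $G$. The PLV property says that $M$ contains those which touch $G$. The range condition says that every minorant is a touching one moved downwards, and $M$ is stable under such moves. The conical statement is then the convex statement for the family $\{0\}\cup\{tg_i:t>0,\ i\in I\}$.

This reduction also reveals an error. **The conical converse is false as stated in [7]** (Example 4.1), so it cannot be proved in that form. Under its hypotheses, the conclusion holds if and only if $(0,1)\in\operatorname{cone}\bigcup_i\operatorname{epi}g_i^*$. The other three implications need no change, and the corollaries drawn from this converse in [7] remain true.

The ingredients have precedents. Reading $\operatorname{epi}f^*$ as the set of affine minorants of $f$ is classical [9, Section 12]. The averaging step below is the complementary slackness argument that also underlies [7]. Criterion (4.4) is in the spirit of [6], and we claim no priority for its conical form. The formula $\delta_S=\sup_{t>0,\,i\in I}tg_i$ is used for epigraphs in [7, Proposition 4.2] and [4, Lemma 4.1]. Adjoining the vertical ray to the cone is customary in linear semi-infinite programming [5], and the cone used in [3] contains it by construction. Our contribution is the reduction of the whole theorem to one identity, together with the exact correction.

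Sections 2–4 contain the proof, which quotes no outside result. Section 5 gives, in the same language, a direct proof of the optimality theorem of [7].

## 2 Notations and preliminary results

Let $X$ be a real locally convex Hausdorff space with dual $X^*$. We write $\operatorname{co}B$ for the convex hull of $B$, and $\operatorname{cone}B$ for the set of finite nonnegative combinations of its elements, with $\operatorname{cone}\emptyset=\{0\}$. Thus

$$\operatorname{cone}B=\operatorname{co}\Big(\{0\}\cup\bigcup_{t>0}tB\Big). \tag{2.1}$$

A function $f:X\to\mathbb R\cup\{+\infty\}$ is proper if $\operatorname{dom}f:=\{x:f(x)<+\infty\}$ is nonempty. For such $f$, set

$$f^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\},$$

$$\partial f(x):=\{x^*\in X^*:f(x)+\langle x^*,y-x\rangle\le f(y)\text{ for all }y\in X\},$$

and $\operatorname{im}\partial f:=\bigcup_x\partial f(x)$. Note that $\partial f(x)=\emptyset$ if $f(x)=+\infty$. For a nonempty set $C\subseteq X$, the indicator $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. The support function is $\sigma_C:=\delta_C^*$, and the normal cone at $x\in C$ is $N_C(x):=\partial\delta_C(x)$.

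We identify $(x^*,\alpha)\in X^*\times\mathbb R$ with the affine function $\langle x^*,\cdot\rangle-\alpha$, and call $x^*$ its *slope*. This identification is linear. Define

$$A(f):=\{a\in X^*\times\mathbb R:a\le f\text{ on }X\},\qquad A_x(f):=\{a\in A(f):a(x)=f(x)\}.$$

The definitions above then read as follows:

- $\operatorname{epi}f^*:=\{(x^*,\alpha):f^*(x^*)\le\alpha\}$ is $A(f)$;
- $\operatorname{dom}f^*$ is the set of slopes of members of $A(f)$;
- $\partial f(x)$ is the set of slopes of members of $A_x(f)$.

In particular, the vertical ray $R:=\{0\}\times[0,\infty)$ is $A(0)$, the set of nonpositive constant functions.

From now on, $\{g_i:i\in I\}$ is a family of proper convex functions on $X$, not necessarily lower semicontinuous, whose supremum $G$ is proper. Put $S:=\{x:G(x)\le0\}$ and

$$\tilde I(x):=\{i:g_i(x)=G(x)\}\quad(x\in X),\qquad I(x):=\{i:g_i(x)=0\}\quad(x\in S).$$

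## 3 The Basic Constraint Qualification

**Definition 3.1.** The family $\{g_i:i\in I\}$ has

(i) the *PLV property at* $x\in X$ if $\partial G(x)=\operatorname{co}\bigcup_{i\in\tilde I(x)}\partial g_i(x)$;

(ii) the *BCQ at* $x\in S$ if $N_S(x)=\operatorname{cone}\bigcup_{i\in I(x)}\partial g_i(x)$.

When no point is named, the property is required at all points of $X$, respectively of $S$.

The second notion is an instance of the first.

**Proposition 3.1.** *Let $S\neq\emptyset$ and $\mathcal H:=\{0\}\cup\{tg_i:t>0,\ i\in I\}$. Then $\sup\mathcal H=\delta_S$, and $\mathcal H$ has the PLV property if and only if $\{g_i:i\in I\}$ has the BCQ.*

*Proof.* If $x\notin S$, then some $g_i(x)>0$, so the supremum is $+\infty$ and both sides of the PLV equality are empty. If $x\in S$, the supremum is $0$. It is attained exactly by the zero function and by the $tg_i$ with $i\in I(x)$, whose subdifferentials are $\{0\}$ and $t\,\partial g_i(x)$. Now apply (2.1). $\square$

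## 4 The Epigraph Hull Property

Put

$$M:=\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*=\operatorname{co}\bigcup_{i\in I}A(g_i),\qquad K:=\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*=\{0\}\cup\bigcup_{t>0}tM.$$

Subtracting a constant from every term of a convex combination shows that

$$b-c\in M\quad\text{for each } b\in M\text{ and each constant }c\ge0. \tag{4.1}$$

**Definition 4.1** (see [7]). The family $\{g_i:i\in I\}$ has the *convex EHP* if $\operatorname{epi}G^*=M$, and the *conical EHP* if $\operatorname{epi}\sigma_S=K$.

The following is [7, Theorem 4.1], with its last assertion corrected.

**Theorem 4.1.**

(i) *The convex EHP implies the PLV property. If $\operatorname{dom}G^*\subseteq\operatorname{im}\partial G$, the two are equivalent.*

(ii) *Let $S\ne\emptyset$. The conical EHP implies the BCQ. If $\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S$, then the BCQ is equivalent to*

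$$\operatorname{epi}\sigma_S=K\cup R, \tag{4.2}$$

*and the conical EHP holds if and only if the BCQ holds and $(0,1)\in K$.*

*Proof.* (i) Since $M\subseteq A(G)$, the convex EHP means that $A(G)\subseteq M$.

Fix $x\in X$. Every $a\in A(g_i)$ satisfies $a(x)\le g_i(x)\le G(x)$. A convex combination of such functions, with positive weights, therefore takes the value $G(x)$ at $x$ exactly when each of them does. That is,

$$M\cap A_x(G)=\operatorname{co}\bigcup_{i\in\tilde I(x)}A_x(g_i), \tag{4.3}$$

both sides being empty if $G(x)=+\infty$. The slope map is linear, so it sends the subset (4.3) of $A_x(G)$ onto $\operatorname{co}\bigcup_{i\in\tilde I(x)}\partial g_i(x)$. It is also a bijection from $A_x(G)$ onto $\partial G(x)$. Hence

$$\text{the PLV property holds at }x\iff A_x(G)\subseteq M. \tag{4.4}$$

In particular, the convex EHP implies the PLV property.

For the converse, let $a\in A(G)$. The range condition provides $x\in X$ and $b\in A_x(G)$ with the same slope as $a$. Then $a=b-c$ with $c=G(x)-a(x)\ge0$. By (4.4) we have $b\in M$, and by (4.1) we have $a\in M$.

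(ii) Since $A(0)=R$ and $A(tg_i)=tA(g_i)$ for $t>0$,

$$\operatorname{co}\bigcup_{h\in\mathcal H}A(h)=K+R=K\cup R.$$

The last equality holds because $tb-c=t(b-c/t)\in K$ for $b\in M$, $t>0$ and $c\ge0$, by (4.1). Thus (4.2) is the convex EHP for $\mathcal H$. By Proposition 3.1 and part (i) applied to $\mathcal H$, it implies the BCQ, and is equivalent to it when $\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S$. Finally, since $R\subseteq\operatorname{epi}\sigma_S$, the conical EHP holds exactly when (4.2) holds and $(0,1)\in K$. $\square$

The proof never uses the convexity of the $g_i$. With the definitions of Section 2, the theorem therefore holds for any proper functions with proper supremum.

The next example shows that the condition $(0,1)\in K$ cannot be omitted.

**Example 4.1.** Let $X=\mathbb R$, and let the family consist of the single function $g(x)=x$. Then $S=(-\infty,0]$. We have $N_S(0)=[0,\infty)=\operatorname{cone}\partial g(0)$, and $N_S(x)=\{0\}=\operatorname{cone}\emptyset$ for $x<0$. So the BCQ holds. Also $\operatorname{dom}\sigma_S=[0,\infty)=\operatorname{im}\partial\delta_S$. However, $\operatorname{epi}g^*=\{1\}\times[0,\infty)$, and so

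$$K=\{(0,0)\}\cup\big((0,\infty)\times[0,\infty)\big)\ne[0,\infty)\times[0,\infty)=\operatorname{epi}\sigma_S.$$

Hence the conical EHP fails. The proof in [7] starts from $(y^*,\alpha)\in\operatorname{epi}\sigma_S$, writes $y^*=\sum\lambda_iy_i^*$, and chooses numbers $\alpha_i$ with $\alpha=\sum\lambda_i\alpha_i$. For $(y^*,\alpha)=(0,1)$ in this example, all $\lambda_i$ vanish and no such choice exists.

**Remark 4.1.** The pair $(0,1)$ is the constant function $-1$. By (4.1), it belongs to $K$ exactly when $M$ contains a constant function. Taking slopes gives

$$(0,1)\in K\iff 0\in\operatorname{co}\bigcup_{i\in I}\operatorname{dom}g_i^*.$$

So the converse is valid as stated in [7] whenever some $g_i$ is bounded below. This covers every family that contains an indicator function.

**Remark 4.2.** The conical converse is used twice in [7], and both conclusions remain true. Corollary 4.2 there concerns indicator functions, so Remark 4.1 applies.

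Corollary 4.3 there assumes $S\ne\emptyset$, the BCQ and $\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S$. It concludes that every continuous affine inequality $a\le0$ valid on $S$ follows from finitely many of the inequalities (1.1). Indeed, $a\in K\cup R$ by (4.2). If $a\in R$, then $a\le0$ everywhere. If $a\in K$, then $a$ is a nonnegative combination of minorants of finitely many $g_i$.

## 5 Optimality Conditions

For completeness, we also prove [7, Theorem 5.1]. This section is not needed for Theorem 4.1. The proof in [7] quotes the Moreau–Rockafellar sum rule and a sum rule under a closedness condition (see [1, 2]). We carry out the standard separation arguments behind these rules directly. Apart from Hahn–Banach separation, we use only that a proper lower semicontinuous convex function $f$ is the pointwise supremum of $A(f)$ [10, Theorem 2.3.3].

Let $\mathcal F_S$ consist of the proper lower semicontinuous convex functions $f$ such that $\operatorname{dom}f\cap S\ne\emptyset$ and $\operatorname{epi}f^*+\operatorname{epi}\sigma_S$ is weak$^*$ closed. For $\bar x\in S$, consider the condition

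$$0\in\partial f(\bar x)+\sum_{i\in J}\lambda_i\partial g_i(\bar x)\quad\text{for some finite }J\subseteq I(\bar x)\text{ and }\lambda_i\ge0, \tag{5.1}$$

where an empty sum is $\{0\}$.

**Theorem 5.1** (see [7]). *For $\bar x\in S$, the following are equivalent.*

(i) *The BCQ holds at $\bar x$.*

(ii) *For every $f\in\mathcal F_S$, the point $\bar x$ minimizes $f$ on the closure $\overline S$ if and only if (5.1) holds.*

(iii) *For every proper convex $f$ that is finite and continuous at some point of $S$, the point $\bar x$ minimizes $f$ on $S$ if and only if (5.1) holds.*

(iv) *For every $f\in X^*$, the point $\bar x$ minimizes $f$ on $S$ if and only if (5.1) holds.*

*Proof.* Put $N:=\operatorname{cone}\bigcup_{i\in I(\bar x)}\partial g_i(\bar x)$, so that (5.1) reads $0\in\partial f(\bar x)+N$. The subgradient inequality gives $N\subseteq N_S(\bar x)=N_{\overline S}(\bar x)$. Hence (5.1) always implies that $\bar x$ minimizes $f$ on $\overline S$.

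For $f\in X^*$, minimality on $S$ or on $\overline S$ means $-f\in N_S(\bar x)$, while (5.1) means $-f\in N$. Thus (i) and (iv) are equivalent. Such an $f$ is continuous, and it belongs to $\mathcal F_S$ because $\operatorname{epi}f^*+\operatorname{epi}\sigma_S=(f,0)+\operatorname{epi}\sigma_S$. So each of (ii) and (iii) implies (iv).

Now assume (i), and let $\bar x$ be a minimizer as in (ii) or (iii). Then $m:=f(\bar x)$ is finite. It suffices to find

$$a\in A(f)\quad\text{with}\quad a\ge m\text{ on }S. \tag{5.2}$$

Indeed, then $a(\bar x)=m$, so the slope $u$ of $a$ satisfies $u\in\partial f(\bar x)$ and $-u\in N_S(\bar x)=N$.

In case (ii), (5.2) says that the constant $m$ lies in the nonempty weak$^*$ closed convex set $D:=A(f)+A(\delta_S)$. Suppose it does not. Separation gives $z\in X$ and $s\in\mathbb R$ with

$$\sup_{(x^*,\alpha)\in D}\{\langle x^*,z\rangle-s\alpha\}<sm,$$

and $s\ge0$ because $D+R=D$. Add the inequality $\langle x^*,\bar x\rangle-\alpha\le m$, valid on $D$, and divide by $s+1$. With $y:=(z+\bar x)/(s+1)$, and since $A(\delta_S)=A(\delta_{\overline S})$, we obtain

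$$f(y)+\delta_{\overline S}(y)=\sup_{d\in D}d(y)<m.$$

This contradicts minimality on $\overline S$.

In case (iii), let $f$ be finite and continuous at $x_0\in S$. The interior of $\operatorname{epi}f$ contains $(x_0,f(x_0)+1)$ and misses the convex set $S\times\{m\}$. Separation gives $u\in X^*$ and $s,\gamma\in\mathbb R$ such that $\langle u,x\rangle-sr$ is at most $\gamma$ on $\operatorname{epi}f$, less than $\gamma$ on its interior, and at least $\gamma$ on $S\times\{m\}$. Comparing $(x_0,f(x_0)+1)$ with $(x_0,m)$ gives $s>0$. Then $a:=(\langle u,\cdot\rangle-\gamma)/s$ satisfies (5.2). $\square$
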